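\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathbb M}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\CE}{L_{\mathrm{CE}}}
\newcommand{\Lc}{L_{\mathrm{cond}}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Safe Steps Cannot Be Undone:\\When Task-Preserving Distillation Diverges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Task-preserving knowledge distillation (TPKD) projects each example's teacher signal onto the cone of directions that reduce none of its margins. Applied directly to logits, these safe directions fit both the label and the teacher's conditional distribution over incorrect classes. In training, however, they are backpropagated. We ask what they can then learn, for a linear head on linearly independent features, where every teacher is representable and unprojected descent always succeeds. Safe directions never cancel one another, so the features can create a \emph{ratchet}: a linear statistic of the logits that no safe step lowers and that successful learning must keep bounded above.
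Our main result is an exact alternative. Either a ratchet exists and no safe rule learns every teacher, or one explicit safe rule learns them all. Under a strict ratchet, every safe rule that fits the labels sends conditional KL to infinity, and the loss of TPKD grows linearly in the total step length, for every teacher and initialization.
Two sharp thresholds locate this failure. TPKD always converges with small steps when the Gram condition number is below an explicit constant, which tends to $3+2\sqrt2$ with the number of classes. Just above it, TPKD can misclassify training data forever. For a Gaussian mixture in dimension $D$, with $K$ classes of $n$ examples and orthogonal means of length $s\gg\log n$, the ratchet appears at $\mu_Ksn=D$, where $\mu_K$ is the expected maximum of $K-1$ standard normal variables. More data or better separated classes therefore bring on the divergence.
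\end{abstract}
\noindent\textbf{Keywords:} knowledge distillation, task preservation, gradient projection, divergence, phase transition.

\section{Introduction}
A teacher's probabilities tell a student which wrong answers are plausible \citep{hinton,zhao}. \citet{yuan} show that this conditional knowledge can be acquired without reducing any margin of the correct class, if the student compensates with extra confidence. Their method, TPKD, keeps the label gradient and replaces the conditional gradient by the nearest \emph{safe} direction, one that reduces no margin.

They prove that label and conditional errors vanish together when these directions are applied to the logits themselves, or realized exactly through a pseudoinverse. The method they train with backpropagates the same directions. For that method they prove one-step guarantees under a conditioning assumption. What happens over a whole run without this assumption is left open.

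\textbf{Our starting point is that a safe direction cannot be taken back.} Apart from common shifts, the negative of a safe direction is never safe. This is harmless when each example moves only its own logits. Under backpropagation, the confidence added for one example disturbs the conditional distributions of others. Repairing them safely takes more confidence, which causes a further disturbance.

This raises our question: \emph{When the student can represent the teacher exactly, can backpropagated safe directions always get it there?}

\textbf{They cannot, and we determine exactly when they can.} We study a linear head on linearly independent features. Capacity and nonconvexity play no role there, so any failure is due to the restriction to safe directions.

\textbf{We make three contributions.} \textbf{An exact alternative.} Every data set has one of two linear certificates. A ratchet rules out every safe rule for some teacher. A compensator yields a safe rule that learns every teacher (Theorem~\ref{thm:alt}). A strict ratchet forces divergence for all teachers (Theorem~\ref{thm:div}). \textbf{The worst case.} The conditioning constant in the one-step guarantee of \citet{yuan} is the exact threshold for global convergence (Theorem~\ref{thm:kappa}). Just above it, TPKD can lose the labels as well, even on data where our rule succeeds (Theorem~\ref{thm:labels}). \textbf{The typical case.} For well-separated Gaussian mixtures we find the transition between the two certificates, including its constant (Theorem~\ref{thm:gauss}).

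\section{Related work}
\noindent\textbf{Distillation and protection.} The conditional loss is the non-target term of \citet{zhao}. \citet{phuong} prove convergence of unprojected linear distillation. The safe cone, TPKD and the inequalities in Eq.~\eqref{eq:facts} are due to \citet{yuan}. Our results are consistent with their theorems and concern the regime those theorems leave out. GEM \citep{gem} and PCGrad \citep{pcgrad} project parameter gradients, whereas TPKD projects before backpropagation.

\noindent\textbf{Failures of modified gradients.} Sign compression can stall because it conserves a linear function of the iterate \citep{karimireddy}. Biased compression on each worker can diverge \citep{beznosikov}. Error feedback repairs both. Per-example clipping of softmax gradients destroys their gradient structure \citep{song}, and only positively affine aggregation preserves monotonicity for all convex losses \citep{boudou}. These works construct bad instances for a given update rule. We fix the data and characterize what all rules with values in the safe cone can do, including rules with error feedback.

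\noindent\textbf{Linear certificates.} The duality step in Theorem~\ref{thm:alt} is a classical theorem of the alternative \citep{mangasarian}. Tracking a steadily growing inner product goes back to the perceptron analysis of \citet{novikoff}. \citet{wang} give a sign condition under which the multiclass SVM interpolates, and verify it for Gaussian mixtures of large dimension. That condition supplies a special compensator (Section~\ref{sec:alt}). It is sufficient only, while Theorem~\ref{thm:gauss} treats both sides of the transition.

\section{What is learned and what is backpropagated}
\textbf{Learning targets.} There are $N$ examples with labels $y_i\in\{1,\ldots,K\}$, $K\ge3$. Row $i$ of the logit matrix $Z$ has softmax $p_i$, confidence $\rho_i=p_{iy_i}$ and conditional probabilities $r_{ij}=p_{ij}/(1-\rho_i)$ for $j\ne y_i$. A \emph{teacher} is a list of strictly positive distributions $q_i$ on the incorrect classes. Put
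\[
 \CE=-\sum_i\log\rho_i,\qquad \Lc=\sum_i\KL(q_i\Vert r_i),\qquad \Phi=4\CE+\Lc .
\]
A sequence $Z_k$ \emph{completes learning} if $\Phi(Z_k)\to0$, that is, if $\rho_i\to1$ and $r_i\to q_i$ for all $i$. The gradients $H=\nabla\CE$ and $U=\nabla\Lc$ have rows $h_i=p_i-e_{y_i}$ and $u_i=(0,r_i-q_i)$, with the zero in coordinate $y_i$. Both losses are $\frac12$-smooth. Unmarked norms and inner products are Euclidean or Frobenius.

\textbf{Safe directions.} Adding a constant to a row changes no probability. We therefore center all logits and directions, and work in the space $\M$ of $N\times K$ matrices with zero row sums. The \emph{gaps} of $V\in\M$ are $\Delta_{ij}(V)=V_{ij}-V_{iy_i}$ for $j\ne y_i$. They are linear coordinates on $\M$, and the margins of $Z$ are $-\Delta_{ij}(Z)$. We call $V$ \emph{safe} if all its gaps are nonnegative, so that subtracting it reduces no margin.

TPKD uses the matrix $V(Z)$ with rows $h_i+d_i/2$, where $d_i$ is the Euclidean projection of $u_i$ onto $\{x:x_j\ge x_{y_i}\text{ for all }j\}$. Let $\gamma_K=K/[2(K-1)]$. \citet[Theorems 3--4, Appendices B and C.1]{yuan} prove that $h_i$ and $d_i$ are safe and sum to zero, and that
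\begin{equation}\label{eq:facts}
 h_i^\top d_i\ge0,\qquad \gamma_K\|u_i\|^2\le\|d_i\|^2\le\|u_i\|^2,\qquad
 \ip{\nabla\Phi}{V(Z)}\ge\|V(Z)\|^2+\frac{\gamma_K}4\|\nabla\Phi\|^2 .
\end{equation}
Since $\|h_i\|,\|u_i\|\le\sqrt2$, every row of $V(Z)$ has norm at most $3$.

\textbf{Backpropagation.} The student is $Z=XW$, where $X\in\R^{N\times D}$ has full row rank. Let $G=XX^\top$. Backpropagating a direction $V_k$ gives $W_{k+1}=W_k-\eta_kX^\top V_k$, so
\begin{equation}\label{eq:run}
 Z_{k+1}=Z_k-\eta_kGV_k,\qquad \eta_k>0,\qquad t_k=\sum_{l<k}\eta_l .
\end{equation}
A \emph{safe run} is any such sequence with every $V_k$ safe. The directions may depend on the whole data set, the teacher and the past. This covers minibatches, nonnegative example weights, momentum, any conditional coefficient, and error feedback placed before the projection. By TPKD we mean the safe run with $V_k=V(Z_k)$.

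\section{When can safe directions complete learning?}
\subsection{A ratchet or a compensator}\label{sec:alt}
Two certificates decide the question. Both depend only on $G$ and the labels, and both can be found by linear programming.

A \textbf{ratchet} is a nonzero $B\in\M$ with
\begin{equation}\label{eq:ratchet}
 B_{iy_i}\le0\quad\text{for all }i,\qquad (GB)_{ij}\le0\quad\text{for all }i\text{ and }j\ne y_i .
\end{equation}
The first condition says that adding confidence alone cannot raise $\ip BZ$. The second says that no backpropagated safe direction can lower it. A ratchet is \emph{conditional} if all $B_{iy_i}=0$, and \emph{strict} if all the inequalities on $GB$ are strict.

A \textbf{compensator} is a matrix $C\in\M$ with positive gaps such that $\Delta_{ij}(GC)=m_i>0$ does not depend on $j$. It is a strictly safe direction whose effect \emph{after} backpropagation is pure confidence. Given one, define the \emph{compensated rule}
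\begin{equation}\label{eq:rule}
 V_k=H+\tfrac12(U+\alpha C),\qquad
 \alpha=\max_{i,\,j\ne y_i}\max\Bigl\{0,\ -\frac{\Delta_{ij}(U)}{\Delta_{ij}(C)},\ -\frac{\Delta_{ij}(GU)}{m_i}\Bigr\},
\end{equation}
with $H$ and $U$ evaluated at $Z_k$.

\begin{theorem}[Exact alternative]\label{thm:alt}
Exactly one of the following holds.

\textup{(i)} There is a ratchet. Then for every $Z_0$ there is a teacher for which no safe run completes learning.

\textup{(ii)} There is a compensator. Then for every teacher, every $Z_0$ and every constant step $\eta\le1/\|G\|_\op$, the compensated rule is a safe run that completes learning. Every margin of $Z_{k+1}$ is at least the corresponding margin of the label step $Z_k-\eta GH$.
\end{theorem}

Thus if any safe rule can learn every teacher, Eq.~\eqref{eq:rule} does. It also keeps the label step's margins in the actual update. The same proof shows that the unprojected direction $H+U/2$ completes learning in \emph{both} cases (Appendix~\ref{app:alt}).

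For comparison, let $\bar Y$ have rows $e_{y_i}-\one/K$. The condition of \citet[Theorem 1]{wang} is that $G^{-1}\bar Y$ has the same entrywise signs as $\bar Y$. It makes $-G^{-1}\bar Y$ a compensator with all $m_i=1$.

\subsection{A strict ratchet forces divergence}
\textbf{With a strict ratchet, the choice of teacher no longer matters.} Every safe step then raises $\ip BZ$ in proportion to its length, and fitting the labels requires a path of infinite length.

\begin{theorem}[Divergence for every teacher]\label{thm:div}
Suppose there is a strict ratchet. For every teacher and every $Z_0$ there are $c,c'>0$, independent of the step sizes, such that:

\textup{(i)} Every safe run satisfies $\Phi(Z_k)\ge c\sum_{l<k}\eta_l\|V_l\|-c'$. If it has $\CE(Z_k)\to0$, then $\Lc(Z_k)\to\infty$.

\textup{(ii)} TPKD satisfies $\Phi(Z_k)\ge c\,t_k-c'$.

\noindent If the ratchet is conditional, both bounds hold with $\Lc$ in place of $\Phi$.
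\end{theorem}

Linear growth is the fastest possible, because $V(Z)$ and $\nabla\Phi$ are bounded. Weight decay $\lambda$ does not restore learning. With or without momentum, TPKD with small steps then has $\liminf_k\Phi(Z_k)\ge c/\lambda-c'$ (Appendix~\ref{app:decay}).

\textbf{A concrete example.} Take $K=3$ and let the rows of $F$ be the six permutations of $(3,-1,-2)$. Label each row by the position of its $3$, and put $X=[F,I_6]$. Let $B$ consist of the corresponding permutations of $(0,1,-1)$. Then $F^\top B=3I-\one\one^\top$, so
\[
 GB=B+3F\quad\text{has the corresponding permutations of }(9,-2,-7)\text{ as its rows}.
\]
This is a strict conditional ratchet. Choose uniform $q_i$ and $W_0=0$. The data are separated by their first three coordinates, and the student starts with zero conditional error. Yet TPKD drives that error to infinity at a linear rate. Removing the projection makes both errors vanish.

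\section{Which features have a ratchet?}
\subsection{The exact conditioning threshold}
Let $\cond(G)$ be the ratio of the extreme eigenvalues of $G$. The one-step descent guarantee of \citet[Theorem 5]{yuan} uses the constant
\[
 \kappa_\Phi=\frac{1+\sqrt{\gamma_K}}{1-\sqrt{\gamma_K}},
\]
which decreases from $7+4\sqrt3\approx13.93$ at $K=3$ toward $3+2\sqrt2\approx5.83$. It comes from one particular potential and one particular rule. The next result shows that no other potential or safe rule can improve it.

\begin{theorem}[Sharp condition number]\label{thm:kappa}
\textup{(i)} If $\cond(G)<\kappa_\Phi$, then TPKD with any sufficiently small constant step completes learning for every teacher and every $Z_0$.

\textup{(ii)} For every $\kappa\ge\kappa_\Phi$ there are $K(K-1)$ examples with $\cond(G)=\kappa$ that have a conditional ratchet. It is strict if $\kappa>\kappa_\Phi$.
\end{theorem}

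Part (i) follows by iterating their estimate. The converse, which includes the endpoint $\kappa=\kappa_\Phi$, is the new part (Appendix~\ref{app:kappa}).

\subsection{The labels can be lost as well}
One might hope that a diverging run at least keeps its labels, since every direction it uses is safe. It need not.

\begin{theorem}[Permanent misclassification]\label{thm:labels}
For every $\kappa>\kappa_\Phi$ and $q_0>0$ there are a data set with $\cond(G)<\kappa$ and constants $c,c'>0$ with the following properties.

\textup{(i)} For every teacher with all $q_{ij}\ge q_0$ and all step sizes, TPKD from $Z_0=0$ has a margin at most $-c\,t_k$ at every iteration $k\ge1$. Moreover, $\CE(Z_k)\ge c\,t_k$ and $\Lc(Z_k)\ge c\,t_k-c'$.

\textup{(ii)} The data set has a compensator.
\end{theorem}

On these data TPKD never classifies the whole training set correctly. Unprojected descent and the compensated rule both complete learning. Even when safe directions suffice, the nearest safe direction can therefore be the wrong one (Appendix~\ref{app:labels}).

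\subsection{Well-separated classes create a ratchet}
\textbf{The obstruction also arises in random data.} Fix $K$, take $n$ examples from each class, and let
\[
 x_i=s\,e_{y_i}+\zeta_i\in\R^D,\qquad \zeta_i\sim\mathcal N(0,I_D)\text{ independent},\qquad D\ge N=Kn .
\]
The features are linearly independent almost surely. Let $\mu_K$ be the expected maximum of $K-1$ independent standard normal variables; for example, $\mu_3=1/\sqrt\pi$. Define
\begin{equation}\label{eq:theta}
 \boxed{\ \theta=\mu_K\,sn/D.\ }
\end{equation}

\begin{theorem}[Sharp transition for Gaussian mixtures]\label{thm:gauss}
Let $n\to\infty$, with $s$ and $D$ depending on $n$ and $s/\log n\to\infty$.

\textup{(i)} If $\liminf\theta>1$, then with probability tending to one there is a strict conditional ratchet. The conditional loss of TPKD then grows linearly in $t_k$ for every teacher.

\textup{(ii)} If $\limsup\theta<1$, then with probability tending to one there is a compensator. The compensated rule then completes learning for every teacher.
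\end{theorem}

Informally, $\theta$ is the new compensation that one unit of compensation makes necessary. A unit of confidence signal on each example moves each class weight by about $sn$ along its mean. Every example sees this movement through its own noise, which perturbs its incorrect logits by $sn$ times standard normal variables. Its own signal acts with gain about $D$, and making the repair safe costs $\mu_Ksn/D$ on average. Appendix~\ref{app:gauss} gives the proof.

In particular, TPKD diverges on these mixtures whenever $D/N$ stays bounded. Increasing the sample size or the separation makes classification easier, but it also increases $\theta$.

\section{Conclusion}
Requiring each example's signal to be safe restricts where backpropagation can go, even when the student can represent every target. Ratchets describe this restriction exactly. They first appear at condition number $\kappa_\Phi$, and in well-separated Gaussian mixtures at $\theta=1$. Without a ratchet, compensation adapted to the features completes learning. With a strict ratchet, completing learning requires directions outside the safe cone.

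Our results are analytic and concern training losses with fixed features. They do not cover feature learning or coordinatewise adaptive optimizers. For $\theta<1$ we prove success of the compensated rule only; whether TPKD itself converges throughout that phase remains open.

\appendix
\numberwithin{equation}{section}

\section{Proofs supporting the alternative and divergence}
This appendix proves Theorems~\ref{thm:alt} and~\ref{thm:div}. Write $\sum'$ for a sum over all $i$ and all $j\ne y_i$. For $\Lambda,V\in\M$,
\begin{equation}\label{eq:pair}
 \ip\Lambda V={\sum}'\Lambda_{ij}\Delta_{ij}(V),\qquad \|V\|\le{\sum}'|\Delta_{ij}(V)| .
\end{equation}
The identity uses the zero row sums of $\Lambda$. The inequality holds because row $V_i$ is the orthogonal projection of $V_i-V_{iy_i}\one$ onto $\one^\perp$. Since $\Delta_{ij}(Z)=\log r_{ij}-\logit\rho_i$, every $B\in\M$ satisfies
\begin{equation}\label{eq:stat}
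 \ip BZ={\sum}'B_{ij}\log r_{ij}+\sum_iB_{iy_i}\logit\rho_i .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:alt}}\label{app:alt}
\paragraph{One certificate exists.}
Consider the nonempty convex subsets of $\M$
\[
 \mathcal A_1=\{GV:\text{all gaps of $V$ are positive}\},\qquad
 \mathcal A_2=\{S:\Delta_{ij}(S)=m_i\text{ for some }m_1,\ldots,m_N>0\}.
\]
If they meet, there is a compensator. Otherwise a hyperplane separates them. Both are closed under positive scaling, so some nonzero $B\in\M$ has $\ip B\cdot\le0$ on $\mathcal A_1$ and $\ip B\cdot\ge0$ on $\mathcal A_2$. By Eq.~\eqref{eq:pair},
\[
 \ip B{GV}={\sum}'(GB)_{ij}\Delta_{ij}(V),\qquad \ip BS=-\sum_im_iB_{iy_i}.
\]
The gaps and the $m_i$ are arbitrary positive numbers, so $B$ is a ratchet. The two conclusions proved next are incompatible, so only one certificate can exist.

\paragraph{A ratchet excludes some teacher.}
For safe $V$, Eq.~\eqref{eq:pair} gives $\ip B{GV}\le0$. Hence $\ip B{Z_k}$ is nondecreasing along every safe run. If the run completes learning, then $r_i\to q_i$ and eventually $\logit\rho_i\ge0$. Equation~\eqref{eq:stat} then gives
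\[
 \ip B{Z_0}\le{\sum}'B_{ij}\log q_{ij}.
\]
Since $B\ne0$ has zero row sums and $B_{iy_i}\le0$, some entry $B_{ij}$ with $j\ne y_i$ is positive. Let this $q_{ij}$ tend to zero, divide the rest of that row's mass equally, and keep the other rows fixed. The right side tends to $-\infty$, so the inequality fails for some teacher.

\paragraph{A compensator learns every teacher.}
The choice of $\alpha$ makes both $U+\alpha C$ and $G(U+\alpha C)$ safe. The first fact makes $V_k$ safe, and the second gives the margin ordering.

The function $L=\CE+\Lc/2$ is $\frac34$-smooth, with $\nabla L=H+U/2$. For $\eta\le1/\|G\|_\op$, the point $Z'=Z_k-\eta G\nabla L(Z_k)$ satisfies
\[
 L(Z')\le L(Z_k)-\tfrac\eta2\ip{\nabla L(Z_k)}{G\nabla L(Z_k)} .
\]
Passing from $Z'$ to $Z_{k+1}=Z'-\frac12\eta\alpha GC$ raises all margins of example $i$ by the same amount $\eta\alpha m_i/2$. This fixes $r_i$ and does not lower $\rho_i$, so $L(Z_{k+1})\le L(Z')$. Summing over $k$ and using $L\ge0$ and $G\succ0$ gives $\nabla L(Z_k)\to0$. Entry $(i,y_i)$ of $\nabla L$ is $\rho_i-1$. Therefore $\rho_i\to1$, then $H\to0$, and finally $U\to0$.

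This convergence argument also applies with $\alpha=0$, when no compensator is needed. It thus covers unprojected descent on every data set with $G\succ0$. \qed

\subsection{The signal never vanishes}
Suppose all $B_{iy_i}\le0$ and all $q_{ij}\ge q_0$. We have $-\logit\rho_i\le-\log\rho_i$, and
\[
 q_0\log(1/r_{ij})\le\sum_{l\ne y_i}q_{il}\log(1/r_{il})\le\KL(q_i\Vert r_i)+\log K .
\]
Equation~\eqref{eq:stat} therefore gives a constant $c_1=c_1(B,q_0)>0$ with
\begin{equation}\label{eq:upper}
 \ip BZ\le c_1\bigl(1+\Phi(Z)\bigr).
\end{equation}
If all $B_{iy_i}=0$, the same bound holds with $\Lc$ in place of $\Phi$.

For a strict ratchet $B$, define
\[
 \omega=\min_{i,\,j\ne y_i}|(GB)_{ij}|,\qquad \epsilon_0=\frac{\omega}{2\|B\|},\qquad
 \delta=\frac{\omega}{2(\|G\|_\op+\epsilon_0)},
\]
and $\mathcal Z=\{S\in\M:\ip BS\ge\delta\|S\|\}$. By the triangle inequality, $\mathcal Z$ is a convex cone. The error term in the next lemma is used in Appendix~\ref{app:labels}.

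\begin{lemma}\label{lem:trap}
\textup{(a)} If $V$ is safe and $E\in\M$ has $\|E\|\le\epsilon_0\|V\|$, then $S=-GV+E$ lies in $\mathcal Z$ and $\ip BS\ge\frac\omega2\|V\|$.

\textup{(b)} For all $q_0>0$ and $R_0\ge0$ there is $c_0>0$ such that $\|V(Z)\|\ge c_0$ for every teacher with all $q_{ij}\ge q_0$ and every $Z$ within distance $R_0$ of $\mathcal Z$.
\end{lemma}
\begin{proof}
(a) Equation~\eqref{eq:pair} gives $\ip B{-GV}\ge\omega\|V\|$. Also $|\ip BE|\le\frac\omega2\|V\|$ and $\|S\|\le(\|G\|_\op+\epsilon_0)\|V\|$.

(b) Suppose $\|V(Z)\|\le q_0/6$. By Eq.~\eqref{eq:facts} and $\gamma_K>1/2$, for every $i$,
\[
 \|V(Z)\|^2\ge\|h_i\|^2+\tfrac14\|d_i\|^2\ge(1-\rho_i)^2+\tfrac18\|r_i-q_i\|^2 .
\]
Thus $\rho_i\ge1/2$ and $r_{ij}\ge q_0/2$. Equation~\eqref{eq:stat} gives $\ip BZ\le\log(2/q_0)\sum'|B_{ij}|$. The distance assumption gives $\delta\|Z\|\le\ip BZ+(\delta+\|B\|)R_0$. Hence $\|Z\|\le R_1$, where $R_1$ depends only on $B,\delta,q_0,R_0$. It follows that $\|V(Z)\|\ge1-\rho_1\ge e^{-2R_1}/K$. Take $c_0=\min\{q_0/6,\ e^{-2R_1}/K\}$.
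\end{proof}

\subsection{Proof of Theorem~\ref{thm:div}}
Apply Lemma~\ref{lem:trap}(a) with $E=0$. Every safe run has $Z_k-Z_0\in\mathcal Z$ and
\begin{equation}\label{eq:growth}
 \ip B{Z_k}\ge-\|B\|\|Z_0\|+\frac\omega2\sum_{l<k}\eta_l\|V_l\| .
\end{equation}
Together with Eq.~\eqref{eq:upper}, this proves the bound in (i). If $\CE(Z_k)\to0$, the logits are unbounded, so $\sum_l\eta_l\|V_l\|=\infty$. Then $\Phi(Z_k)\to\infty$, and hence $\Lc(Z_k)\to\infty$.

For TPKD, Lemma~\ref{lem:trap}(b) with $R_0=\|Z_0\|$ gives $\|V_l\|\ge c_0$ for all $l$. This proves (ii). For a conditional ratchet, use Eq.~\eqref{eq:upper} with $\Lc$. \qed

\subsection{Momentum and weight decay}\label{app:decay}
With momentum $\beta\in[0,1)$ and weight decay $\lambda>0$, TPKD becomes
\[
 Z_{k+1}=Z_k+\beta(Z_k-Z_{k-1})-\eta\bigl(GV(Z_k)+\lambda Z_k\bigr),\qquad Z_{-1}=Z_0 .
\]
Assume $\eta\lambda\le(1-\sqrt\beta)^2$. The roots $a,b$ of $x^2-(1+\beta-\eta\lambda)x+\beta$ then lie in $[0,1)$. The numbers $w_l=\sum_{j=0}^la^jb^{l-j}$ are nonnegative and sum to $1/[(1-a)(1-b)]=1/(\eta\lambda)$. Solving the recursion for $Z_k-Z_0$ gives
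\[
 Z_k=(1-\lambda T_k)Z_0-\eta\sum_{l<k}w_{k-1-l}\,GV(Z_l),\qquad T_k=\eta\sum_{l<k}w_l\ \uparrow\ 1/\lambda .
\]
Thus $Z_k$ stays within $\|Z_0\|$ of $\mathcal Z$, and Eq.~\eqref{eq:growth} holds with $\eta w_{k-1-l}$ in place of $\eta_l$. Consequently $\Phi(Z_k)\ge cT_k-c'$, with the constants of Theorem~\ref{thm:div}.

\section{Proofs supporting the conditioning threshold}
Write $P=I_K-\one\one^\top/K$ and $\bar e_y=Pe_y$. Let $\nu_y\in\R^K$ be the uniform distribution on the classes other than $y$. A $K\times K$ matrix that commutes with all permutation matrices and annihilates $\one$ is a multiple of $P$, so it is determined by its trace.

\subsection{Proof of Theorem~\ref{thm:kappa}}\label{app:kappa}
\paragraph{Below the threshold.}
Put $g=\nabla\Phi(Z)$ and $V=V(Z)$. The last inequality in Eq.~\eqref{eq:facts} gives
\[
 \ip gV\ge\sqrt{\gamma_K}\|g\|\|V\|,\qquad \tfrac{\gamma_K}4\|g\|\le\|V\|\le\|g\| .
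\]
Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $G$. Then $G$ is within $(\lambda_+-\lambda_-)/2$ of $\frac12(\lambda_++\lambda_-)I$ in operator norm. Hence
\[
 \ip g{GV}\ge\sigma\|g\|\|V\|,\qquad \sigma=\tfrac12\bigl[(\lambda_++\lambda_-)\sqrt{\gamma_K}-(\lambda_+-\lambda_-)\bigr],
\]
and $\sigma>0$ when $\cond(G)<\kappa_\Phi$. Since $\Phi$ is $\frac52$-smooth, every $\eta\le2\sigma/(5\lambda_+^2)$ gives
\[
 \Phi(Z-\eta GV)\le\Phi(Z)-\eta\sigma\|g\|\|V\|+\tfrac54\eta^2\lambda_+^2\|V\|^2\le\Phi(Z)-\tfrac18\eta\sigma\gamma_K\|g\|^2 .
\]
Thus $\nabla\Phi(Z_k)\to0$, and learning is completed as in Appendix~\ref{app:alt}.

\paragraph{At and above the threshold.}
Index the examples by ordered pairs $(y,j)$ with $j\ne y$, and give $(y,j)$ the label $y$. Let $A,B\in\M$ have the unit rows
\[
 A_{(y,j)}=\sqrt{\tfrac K{K-1}}\ \bar e_y,\qquad B_{(y,j)}=\sqrt{\tfrac{K-1}{K-2}}\ (\nu_y-e_j).
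\]
The label entries of $B$ vanish. Since $\sum_{j\ne y}(\nu_y-e_j)=0$, we have $A^\top B=0$. Symmetry and the trace give $A^\top A=B^\top B=KP$. Define
\[
 F=\frac{B+\sqrt\kappa\,A}{\sqrt{K(1+\kappa)}},\qquad X=\bigl[\sqrt{\kappa-1}\,F,\ I_N\bigr].
\]
Then $F^\top F=P$, so $FF^\top$ is an orthogonal projector of rank $K-1<N$. The eigenvalues of $G=I+(\kappa-1)FF^\top$ are therefore $1$ and $\kappa$. Moreover,
\[
 GB=B+\frac{\kappa-1}{\kappa+1}\bigl(B+\sqrt\kappa\,A\bigr)=\frac{\sqrt\kappa}{\kappa+1}\bigl(2\sqrt\kappa\,B+(\kappa-1)A\bigr).
\]
Its largest entry outside the label positions is a positive multiple of
\[
 \frac{2\sqrt\kappa}{\sqrt{K-2}}-\frac{\kappa-1}{\sqrt K}.
\]
This is nonpositive exactly when $(\kappa-1)^2/(\kappa+1)^2\ge\gamma_K$, that is, when $\kappa\ge\kappa_\Phi$. It is negative when $\kappa>\kappa_\Phi$. \qed

\subsection{Proof of Theorem~\ref{thm:labels}}\label{app:labels}
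\paragraph{The data.}
Fix $\kappa_0\in(\kappa_\Phi,\kappa)$. Take the data just constructed for $\kappa_0$, with $N_0$ examples, Gram matrix $G_0$ and strict conditional ratchet $B$. Let $\omega,\epsilon_0,\mathcal Z,c_0$ be given by Lemma~\ref{lem:trap} for these data, with the prescribed $q_0$ and $R_0=0$.

Use $R$ copies of these data. Add one \emph{probe} $(i,j)$, with label $j$, for every $i\le N_0$ and $j\le K$. Define $G$ to be $G_0$ on each copy and the identity on the probes. Its entry between probe $(i,j)$ and example $i$ of any copy is $\epsilon=R^{-3/4}$. All other entries are zero.

The coupling has operator norm $\epsilon\sqrt{KR}\to0$. For large $R$, therefore, $G\succ0$ and $\cond(G)<\kappa$, and we take $X=G^{1/2}$. Enlarge $R$ so that also
\begin{equation}\label{eq:R}
 3\epsilon K\sqrt{N_0}\le\epsilon_0c_0,\qquad \epsilon Rc_0\ge6N_0K+1 .
\end{equation}

\paragraph{Every copy diverges.}
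Let $Z^a$ and $V^a$ be the logits and the TPKD direction on copy $a$. One step adds $\eta_k(-G_0V^a+E)$ to $Z^a$, where row $i$ of $E$ is $-\epsilon\sum_jV_{(i,j)}$. By Eq.~\eqref{eq:R}, $\|E\|\le\epsilon_0c_0$. If $Z^a\in\mathcal Z$, Lemma~\ref{lem:trap}(b) gives $\|V^a\|\ge c_0$, and part (a) keeps the next iterate in $\mathcal Z$. Induction from $Z^a_0=0$ gives, for every $k$,
\[
 \|V^a_k\|\ge c_0,\qquad \ip B{Z^a_k}\ge\tfrac12\omega c_0t_k .
\]
The conditional form of Eq.~\eqref{eq:upper} now gives the bound on $\Lc$.

\paragraph{Some probe is misclassified.}
Let $T(Z)$ be the sum, over $i\le N_0$ and $j\ne y_i$, of the margin of probe $(i,j)$ against class $y_i$. The logits of this probe move by $-\eta_k(V_{(i,j)}+\epsilon\sum_aV^a_i)$. Its own direction raises the margin by at most $6\eta_k$. Equations~\eqref{eq:pair} and~\eqref{eq:R} give
\[
 T(Z_{k+1})-T(Z_k)\le\eta_k\Bigl(6N_0K-\epsilon\sum_a{\sum}'\Delta_{ij}(V^a_k)\Bigr)\le\eta_k(6N_0K-\epsilon Rc_0)\le-\eta_k .
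\]
Some margin is therefore at most $-t_k/(N_0K)$. That example's cross-entropy is at least $t_k/(N_0K)$. This proves (i).

\paragraph{A compensator exists.}
Let $C_0$ have rows $-\bar e_{y_i}$, so that all its gaps equal one. Let $C$ equal $C_0$ on each copy, and put $C_{(i,j)}=-m_{ij}\bar e_j+\epsilon R\,\bar e_{y_i}$, with $m_{ij}$ to be chosen. The row of $GC$ at probe $(i,j)$ is $-m_{ij}\bar e_j$. Its row at example $i$ of any copy is
\[
 (G_0C_0)_i+\epsilon^2RK\,\bar e_{y_i}-\epsilon\sum_jm_{ij}\bar e_j .
\]
The vectors $\bar e_j$ span $\one^\perp$, so we can choose the $m_{ij}$ to make this row equal to $-\bar e_{y_i}$. Since $\sum_j\bar e_j=0$, we may add a common constant to make every $m_{ij}>\epsilon R$. The probe rows of $C$ then have gaps at least $m_{ij}-\epsilon R>0$. Thus $C$ is a compensator. \qed

\section{Proofs supporting the Gaussian transition}\label{app:gauss}
This appendix proves Theorem~\ref{thm:gauss}. Write $\mu=\mu_K$, and let $Y$ have rows $e_{y_i}$, so that $Y^\top Y=nI$. Splitting off the first $K$ feature coordinates gives
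\[
 X=[sY+\Gamma,\ \Xi],\qquad G=(sY+\Gamma)(sY+\Gamma)^\top+\Xi\Xi^\top,
\]
where $\Gamma\in\R^{N\times K}$ and $\Xi\in\R^{N\times(D-K)}$ are independent standard Gaussian matrices. All estimates below hold on events of probability tending to one. They are uniform in the indices and have deterministic implied constants and rates. In particular,
\[
 \|\Gamma\|=O(\sqrt n),\qquad \max_i\|\Gamma_i\|=O(\sqrt{\log n}).
\]

\subsection{Above the threshold: constructing a ratchet}
Here $D=O(sn)$. Let $j(i)$ minimize $\Gamma_{ij}$ over $j\ne y_i$. Put
\[
 b_i=\nu_{y_i}-e_{j(i)},\qquad B_i=b_i-\bar b_{y_i},
\]
where $\bar b_y$ is the average of the $b_i$ in class $y$. Then $B\in\M$, $B_{iy_i}=0$, $|B_{ij}|\le2$ and $Y^\top B=0$. Since $j(i)$ is uniform, $\E b_i=0$. Hence $\bar b_y=o(1)$ and
\begin{equation}\label{eq:Bmax}
 B_{ij}\le\frac1{K-1}+o(1).
\end{equation}

Next, $\E\ip{\Gamma_i}{b_i}=\mu$. The matrix $n^{-1}\sum_i\E\,\Gamma_ib_i^\top$ commutes with permutations, annihilates $\one$ and has trace $K\mu$. The law of large numbers therefore gives
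\[
 (sY+\Gamma)^\top B=\Gamma^\top B=n\Bigl(\frac{K\mu}{K-1}P+o(1)\Bigr).
\]
Since $\max_i\|\Gamma_i\|=o(s)$, it follows that for $j\ne y_i$,
\begin{equation}\label{eq:signal}
 \bigl[(sY+\Gamma)(sY+\Gamma)^\top B\bigr]_{ij}=-\frac{\mu sn}{K-1}+o(sn).
\end{equation}

The remaining contribution is
\[
 (\Xi\Xi^\top B)_{ij}=\|\Xi_i\|^2B_{ij}+\Bigl\langle\Xi_i,\sum_{l\ne i}B_{lj}\Xi_l\Bigr\rangle .
\]
As $D\ge N$, chi-square concentration and a union bound give $\|\Xi_i\|^2=D(1+o(1))$. The matrix $B$ depends only on $\Gamma$. Given $\Gamma$ and $\Xi_i$, the last term is thus a centered Gaussian with variance at most $4N\|\Xi_i\|^2$. Another union bound shows that it is
\[
 O(\sqrt{ND\log n})=O(n\sqrt{s\log n})=o(sn).
\]
Combining this with Eqs.~\eqref{eq:Bmax} and~\eqref{eq:signal} gives
\[
 (GB)_{ij}\le\frac{\mu sn}{K-1}\Bigl(\frac1\theta-1+o(1)\Bigr)<0\qquad(j\ne y_i).
\]
Thus $B$ is a strict conditional ratchet, and Theorem~\ref{thm:div} proves (i).

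\subsection{Below the threshold: excluding every ratchet}
Here $sn=O(D)$, so $N/D\to0$. Let $\bar\Gamma_i$ be the mean of $\Gamma_{ij}$ over $j\ne y_i$. Define
\[
 \Gamma^\circ_{iy_i}=0,\qquad \Gamma^\circ_{ij}=\Gamma_{ij}-\bar\Gamma_i\quad(j\ne y_i),\qquad \xi_i=\max_{j\ne y_i}(-\Gamma^\circ_{ij})\ge0 .
\]
Then $\E\Gamma^\circ=0$, $\E\xi_i=\mu$ and $\|\xi\|\le\|\Gamma^\circ\|\le\|\Gamma\|$. With probability at least $1-2e^{-N/2}$, all singular values of $\Xi$ lie within $2\sqrt N$ of $\sqrt{D-K}$ \citep[Theorem II.13]{ds}. This and the law of large numbers give
\begin{equation}\label{eq:event}
 \|\Xi\Xi^\top-DI\|_\op=o(D),\qquad \|Y^\top\Gamma^\circ\|=o(n),\qquad \sum_{i:y_i=y}\xi_i=n(\mu+o(1))\quad\text{for all }y.
\end{equation}
The rest of the argument is deterministic, and its bounds are uniform over $B$.

Suppose $B$ is a ratchet, scaled so that $\|B\|=\sqrt n$. Put $\Lambda=GB$ and $Q=(sY+\Gamma)^\top B$. Then
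\begin{equation}\label{eq:decomp}
 \Lambda=sYQ+DB+E,\qquad E=\Gamma Q+(\Xi\Xi^\top-DI)B .
\end{equation}
Let $\ell_i=\Lambda_{iy_i}$. The other entries of row $i$ are nonpositive and sum to $-\ell_i$, so $\|\Lambda\|\le\sqrt2\|\ell\|$. Since $B_{iy_i}\le0$,
\begin{align}
 0\le\ell_i&\le sQ_{y_iy_i}+E_{iy_i},\label{eq:cap}\\
 Q_{yy}&=(\Gamma^\top B)_{yy}-s\sum_{i:y_i=y}|B_{iy}| .\label{eq:diag}
\end{align}

\paragraph{Step 1: the error is negligible.}
Directly, $\|Q\|=O(sn)=O(D)$, so $\|E\|=O(D\sqrt n)$. Equation~\eqref{eq:diag} bounds $Q_{yy}$ above by $O(n)$. Equation~\eqref{eq:cap} then gives $\|\Lambda\|=O(D\sqrt n)$. Since $\|sYQ\|=s\sqrt n\,\|Q\|$, Eq.~\eqref{eq:decomp} improves the bound on $Q$ to $\|Q\|=O(D/s)$. Substitute this into the definition of $E$ and into Eq.~\eqref{eq:diag}, using $n=O(D/s)$. We obtain
\begin{equation}\label{eq:small}
 s\|Q\|=O(D),\qquad \|E\|=o(D\sqrt n),\qquad s\sum_i|B_{iy_i}|=O(D/s).
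\end{equation}

\paragraph{Step 2: the trace contracts by $\theta$.}
Put $\tau=s\operatorname{tr}Q$. By Eq.~\eqref{eq:diag}, $\tau\le s\ip\Gamma B$. The rows of $B$ sum to zero, so
\[
 s\,\bigl|\ip{\Gamma-\Gamma^\circ}B\bigr|=s\Bigl|\sum_i(\Gamma_{iy_i}-\bar\Gamma_i)B_{iy_i}\Bigr|=O\bigl(D\sqrt{\log n}/s\bigr)=o(D).
\]
By Eqs.~\eqref{eq:event}, \eqref{eq:decomp} and~\eqref{eq:small},
\[
 D\ip{\Gamma^\circ}B=\ip{\Gamma^\circ}\Lambda-\ip{Y^\top\Gamma^\circ}{sQ}-\ip{\Gamma^\circ}E=\ip{\Gamma^\circ}\Lambda+o(nD).
\]
The signs of $\Lambda$, followed by Eq.~\eqref{eq:cap}, give
\[
 \ip{\Gamma^\circ}\Lambda\le\sum_i\xi_i\ell_i\le\sum_ysQ_{yy}\sum_{i:y_i=y}\xi_i+\|\xi\|\|E\|=n\mu\tau+o(nD).
\]
Combining the last three displays and using $sn=O(D)$ yields $\tau\le\theta\tau+o(D)$. Since $\limsup\theta<1$, we conclude that $\tau\le o(D)$.

\paragraph{Step 3: contradiction.}
Summing Eq.~\eqref{eq:cap} over class $y$ gives $sQ_{yy}\ge-\|E\|/\sqrt n=-o(D)$. These $K$ numbers sum to $\tau\le o(D)$, so each has absolute value $o(D)$. Equation~\eqref{eq:cap} now gives $\|\Lambda\|=o(D\sqrt n)$. However, $G\succeq\Xi\Xi^\top\succeq(1-o(1))DI$, so
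\[
 \|\Lambda\|=\|GB\|\ge(1-o(1))D\sqrt n .
\]
For large $n$ this is a contradiction. No ratchet exists, and Theorem~\ref{thm:alt} proves (ii). \qed

\end{document}
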